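# The Cost of Directions in Infinite-Dimensional Neural Networks: Resolution Bounds and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral network on a Hilbert space can be approximated to accuracy $\varepsilon$ on a compact set by $O(\varepsilon^{-2})$ neurons, but each neuron carries an infinite-dimensional direction. Sonoda, Galimberti, Xu, Ishikawa and Ikeda ask what it costs to represent these directions finitely. We answer this question, up to logarithmic factors, for uniform approximation on the ellipsoid with semi-axes $j^{-s}$ and every non-affine Lipschitz activation. In the worst case, $\varepsilon^{-2}m^{-4s^2/(2s+1)}$ neurons must read the input at resolution at least $m$, for each $m\lesssim\varepsilon^{-1/s}$. The lower bound allows unrestricted weights and a different continuous activation in every neuron, and one multilevel network attains it for all $m$. Consequently, the known cost exponent $2+1/s$ is optimal when all neurons share one resolution. With individual resolutions the optimal exponent is $\max\{2,\,1/s+2/(2s+1)\}$, which equals the width exponent $2$ exactly when $2s$ is at least the golden ratio. With sparse directions it is $\max\{2,1/s\}$. For ReLU, this last exponent is also that of the metric entropy.

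**Keywords.** Neural networks with infinite-dimensional inputs; Barron-type approximation; lower bounds; ridge functions; multilevel Monte Carlo; metric entropy.

**Mathematics Subject Classification (2020).** 41A25, 41A30, 41A46, 65C05, 68T07.

## 1 Introduction

We determine how many input coordinates the neurons of a shallow network on a Hilbert space have to read. The answer shows when a dimension-free rate in the width remains valid as a rate in the number of weights.

### 1.1 From width to the cost of directions

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. Sonoda et al. [14] use a Gaussian-weighted ridgelet transform to write targets as integral networks
$$
f(x)=\int_{\mathcal H\times\mathbb R}\sigma(\langle a,x\rangle-b)\,\Gamma(da,db).\tag{1.1}
$$
For Lipschitz $\sigma$, sampling $N$ neurons gives a uniform error $O(N^{-1/2})$ on compact sets, also for Hilbert-valued outputs [14, Theorem 6.5]. The cost of representing the sampled directions is one of the open problems in [14, Section 9].

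We study it on the ellipsoid
$$
K=\Big\{x\in\mathcal H:\ \sum_{j\ge1}j^{2s}x_j^2\le1\Big\},\qquad x_j=\langle x,e_j\rangle,\quad s>0.
$$
Up to constants, the unit ball of the Sobolev space $H^r(\mathbb T^d)$ in $L^2(\mathbb T^d)$ has this form with $s=r/d$. Truncating every direction after $m$ coordinates gives the error $O(m^{-s}+N^{-1/2})$ by [14, Corollary C.2]. Accuracy $\varepsilon$ then takes $Nm\asymp\varepsilon^{-2-1/s}$ input weights. We ask how far this count can be reduced.

### 1.2 Main results

The targets are the networks (1.1) with $\int\|a\|\,d|\Gamma|\le1$, and the activation is any non-affine Lipschitz function. Throughout,
$$
\theta=\frac{4s^2}{2s+1}.
$$

**The number of neurons at each resolution.** For $m\lesssim\varepsilon^{-1/s}$, the number of neurons that must use a coordinate of index at least $m$ is $\varepsilon^{-2}m^{-\theta}$, up to logarithmic factors (Theorems 3.3 and 5.2). The lower bound holds for sums of arbitrary continuous ridge functions. It persists if the coordinates are replaced by any other linear measurements fixed in advance.

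The exponent has the following explanation. On $K$, the coordinates beyond $m$ can shift a preactivation by about $\delta=m^{-s}$. At the same time, about $n=\delta^{-2/(2s+1)}$ low coordinates can independently take the values $\pm\delta$. Controlling all these inputs at once multiplies the squared sampling error by $n$, and $n\delta^2=m^{-\theta}$.

**Three cost exponents.** Up to logarithmic factors, the optimal number of input weights is $\varepsilon^{-p}$, with $p$ as follows (Theorem 5.3).

| Representation of the directions | $p$ | $p$ for $H^1(\mathbb T^2)$ |
|---|---|---|
| One resolution for all neurons | $2+\frac1s$ | $4$ |
| One resolution for each neuron | $\max\{2,\ \frac1s+\frac2{2s+1}\}$ | $3$ |
| Nonzero coordinates only | $\max\{2,\ \frac1s\}$ | $2$ |

The transition in the second row occurs at $2s=(1+\sqrt5)/2$. In the last two rows, the bounds match up to constants whenever $p>2$. For ReLU, no encoding by bits has a smaller exponent than the last row (Corollary 5.4).

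**Scope.** The lower bounds are worst-case statements, and the hard target depends on $\varepsilon$ and $m$. The upper bounds cover Hilbert-valued outputs, but we do not charge for representing the output vectors. We do not determine the powers of the logarithms.

### 1.3 Related work

The sampling argument goes back to Barron [2]. The closest bounds with function inputs are the truncation estimate of [14] and the encoder–decoder estimate of Yang and Shi [17]. The latter is in Bochner $L^q$ norms and also leads to $\varepsilon^{-2-1/s}$ input weights. Berná, Falcó and Mondéjar [3] study greedy approximation from finitely many input coordinates.

Our upper bound uses the multilevel Monte Carlo method of Heinrich [6] and Giles [5], together with random rounding in the manner of Achlioptas and McSherry [1]. The three costs are modelled on those used in infinite-dimensional integration [4, 8]. The usual multilevel variance estimate gives $m^{-2s}$ in place of $m^{-\theta}$, and our lower bound shows that this is unattainable in the uniform norm.

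In fixed dimension, Maiorov [12] proved lower bounds for arbitrary ridge functions by passing to polynomials and counting. Siegel and Xu [13] determined the $L^2$ entropy of ReLU variation classes. By letting the dimension increase, one can already see from these results that the width exponent $2$ cannot be lowered. The dependence on $m$ requires uniform-norm estimates in dimensions that grow like a power of $1/\varepsilon$.

We follow Maiorov's general strategy with different tools. The covering bound of Zhang and Kileel [18] for polynomial images contains the logarithm of the ambient dimension, which here would cost the factor $n$ that we need to detect. We therefore prove a bound that is independent of the norm and of the ambient space. Our hard targets use a few coordinates to select information stored in many others, an idea found in the sketching lower bounds of Li, Wang and Woodruff [11].

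### 1.4 Notation and organization

The output space $\mathcal Y\ne\{0\}$ is a separable Hilbert space, regarded as real. The activation $\sigma:\mathbb R\to\mathbb R$ is not affine and is normalized to be $1$-Lipschitz. Unless stated otherwise, constants $c,C>0$ depend only on $s$ and $\sigma$, and $\varepsilon>0$ is smaller than such a constant. We write $L=\log(1/\varepsilon)$.

Let $\Lambda e_j=j^{-s}e_j$, so that $K$ is the image of the unit ball under $\Lambda$. The number of nonzero coordinates of $a$ is $\|a\|_0$. The metric entropy of a set is the logarithm of its covering number. For $K\subset\mathcal H$ and radii $\delta\le1/2$, it is of order $\delta^{-1/s}$ [7]. We use symmetrization, Gaussian concentration, and the inequalities of Sudakov–Fernique, Hoeffding and Bernstein in their standard forms [10, 16].

Section 2 defines the targets and the costs. Section 3 constructs the multilevel network. Section 4 proves a finite-dimensional lower bound, and Section 5 transfers it to $K$ and derives the cost exponents. Section 6 discusses what remains open.

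## 2 Networks and their costs

We fix the target class and three ways of counting input weights. We also record that every test function of one variable is an integral network, which lets us treat all activations together.

**Definition 2.1 (Targets and approximants).** The class $\mathcal B$ consists of the functions (1.1) for which $\Gamma$ is a $\mathcal Y$-valued measure with
$$
\int(1+|b|)\,d|\Gamma|<\infty,\qquad \int\|a\|\,d|\Gamma|\le1.
$$
A *ridge sum* is an expression $F(x)=\sum_{i=1}^N\phi_i(\langle a_i,x\rangle)$ with continuous $\phi_i:\mathbb R\to\mathcal Y$. It is a *$\sigma$-network* if $\phi_i(t)=v_i\sigma(t-b_i)$. We write $\|f\|_K=\sup_{x\in K}\|f(x)\|_{\mathcal Y}$.

**Definition 2.2 (Resolution and cost).** The resolution $\operatorname{res}(a)$ is the least $m\ge1$ with $a\in\operatorname{span}(e_1,\dots,e_m)$, or $\infty$ if there is none. For a ridge sum put
$$
N_m(F)=\#\{i:\operatorname{res}(a_i)\ge m\}.
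$$
Its fixed-resolution, variable-resolution and sparse costs are
$$
\operatorname{cost}_{\rm fix}(F)=N\max_i\operatorname{res}(a_i),\qquad
\operatorname{cost}_{\rm var}(F)=\sum_i\operatorname{res}(a_i),\qquad
\operatorname{cost}_{\rm sp}(F)=\sum_i\max\{1,\|a_i\|_0\}.
$$
For each of them, let
$$
\mathcal C_\bullet(\varepsilon)=\sup_{f\in\mathcal B}\ \inf\{\operatorname{cost}_\bullet(F):\|f-F\|_K\le\varepsilon\}.
$$

Thus $N_1$ is the width and $\operatorname{cost}_{\rm var}=\sum_mN_m$. We prove upper bounds with $\sigma$-networks and lower bounds for all ridge sums, so the results hold with the infimum over either class. For lower bounds it suffices to take $\mathcal Y=\mathbb R$, by projection onto a line in $\mathcal Y$.

The next lemma is the one-dimensional ridgelet reconstruction formula; see [15] and [14, Section 5]. We include the short argument.

**Lemma 2.3 (Smooth profiles).** For every real $h\in C_c^\infty(\mathbb R)$ there is a real Schwartz function $\gamma$ on $\mathbb R^2$ such that
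$$
h(t)=\iint\sigma(at-b)\,\gamma(a,b)\,da\,db\qquad(t\in\mathbb R).\tag{2.1}
$$

*Proof.* A Lipschitz polynomial is affine. Hence $\sigma$ is not a polynomial, and its Fourier transform is not supported at the origin. Choose $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $\rho(u)=\int\chi(\omega)e^{-i\omega u}d\omega$ satisfies $\int\sigma\rho=1$. Write $h(t)=\int g(\xi)e^{i\xi t}d\xi$ with $g$ Schwartz, and put
$$
\gamma(a,b)=\int|\omega|\chi(\omega)g(\omega a)e^{i\omega b}\,d\omega .
$$
This is a Schwartz function. The substitution $\xi=\omega a$ gives $\int\gamma(a,at-u)\,da=h(t)\rho(u)$. Multiply by $\sigma(u)$, integrate in $u$, and take real parts. ∎

## 3 Approximation by multilevel networks

We estimate the sampling error of the difference between a neuron and a perturbed copy. We then take truncation and random rounding as the perturbation and sum over dyadic resolutions.

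### 3.1 A localized Barron bound

The following lemma localizes the comparison argument of [14, Theorem 6.5] to small subsets of $K$.

**Lemma 3.1 (Differences of neurons).** For $1\le i\le N$, let $v_i\in\mathcal Y$ and $u_i,w_i\in\mathcal H$ satisfy $\|v_i\|,\|u_i\|\le1$, and let $\tau_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Let $R$ be the matrix with rows $\Lambda(w_i-u_i)$, and put
$$
\psi_i(x)=\tau_i(\langle w_i,x\rangle)-\tau_i(\langle u_i,x\rangle).
$$
For independent standard Gaussian variables $g_i$ and every real $n\ge1$,
$$
\mathbb E\Big\|\sum_ig_iv_i\psi_i\Big\|_K\le C\big(n^{-s}\sqrt N+\|R\|_{\rm HS}+\sqrt n\,\|R\|_{\rm op}\big).\tag{3.1}
$$

*Proof.* Put $r_i=\|\Lambda(w_i-u_i)\|$. Since $|\psi_i(x)|\le|\langle w_i-u_i,x\rangle|$, we have
$$
|\psi_i(x)|\le r_i,\qquad\sum_i\psi_i(x)^2\le\|R\|_{\rm op}^2\qquad(x\in K).\tag{3.2}
$$
Cover $K$ by at most $e^{Cn}$ subsets $T$ of diameter at most $n^{-s}$. For each of them let
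$$
S_T=\sup_{x\in T,\ \|y\|_{\mathcal Y}\le1}\ \sum_ig_i\psi_i(x)\langle v_i,y\rangle .
$$
Between $(x,y)$ and $(x',y')$, the coefficient of $g_i$ changes by at most
$$
2|\langle u_i,x-x'\rangle|+|\langle w_i-u_i,x-x'\rangle|+r_i|\langle v_i,y-y'\rangle| .
$$
By Cauchy–Schwarz, the Sudakov–Fernique inequality applies with the comparison process
$$
\sqrt6\sum_i\big(g_i'\langle u_i,x\rangle+g_i''\langle w_i-u_i,x\rangle+g_i'''r_i\langle v_i,y\rangle\big),
$$
whose Gaussian coefficients are independent. The first sum has expected supremum at most $\operatorname{diam}(T)\sqrt N$. Each of the other two has expected supremum at most $\|R\|_{\rm HS}$. Hence
$$
\mathbb ES_T\le\sqrt6\,\big(n^{-s}\sqrt N+2\|R\|_{\rm HS}\big).
$$
By (3.2), $S_T$ is an $\|R\|_{\rm op}$-Lipschitz function of $(g_i)$. Gaussian concentration gives $\mathbb E\max_TS_T\le\max_T\mathbb ES_T+C\sqrt n\,\|R\|_{\rm op}$, which proves (3.1). ∎

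### 3.2 Truncation and random rounding

For an integer $m\ge1$ put
$$
\delta=m^{-s},\qquad n=m^{2s/(2s+1)},\qquad
\kappa=n+m^\theta\sum_{n<j\le m}j^{-2s},\qquad\eta=\delta\sqrt{n/\kappa}.
$$
Then $\eta\le\delta$ and
$$
\kappa\eta^2=n\delta^2=n^{-2s}=m^{-\theta}.\tag{3.3}
$$
Since $\kappa m^{-\theta}=n^{1-2s}+\sum_{n<j\le m}j^{-2s}$, we also have
$$
1\le\kappa\le Cm^\theta q(m),\qquad
q(m):=\begin{cases}m^{1-2s},&s<1/2,\\ \log(2m),&s=1/2,\\ m^{-2s(2s-1)/(2s+1)},&s>1/2.\end{cases}\tag{3.4}
$$

Let $u$ be a unit vector and $c_j=j^{-s}\langle u,e_j\rangle$. Independently for $j\le m$, round $c_j$ to one of the two adjacent points $\hat c_j$ of $\eta\mathbb Z$, with probabilities such that $\mathbb E\hat c_j=c_j$. Define
$$
u^{(m)}=\sum_{j\le m}j^s\hat c_je_j .
$$

**Lemma 3.2 (Rounded directions).** The vector $u^{(m)}$ has resolution at most $m$ and the following properties.

1. $\mathbb E\|u^{(m)}\|_0\le2\kappa$.
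2. $\mathbb E|\langle u^{(m)}-u,x\rangle|\le2m^{-s}$ for every $x\in K$.
3. If $N\ge n$ and $w_i=u_i^{(m)}$ are independent roundings of unit vectors, then the left side of (3.1), averaged over the roundings, is at most $Cm^{-\theta/2}\sqrt N$.

*Proof.* Put $p_j=\min\{1,|c_j|/\eta\}$. Then
$$
|\hat c_j-c_j|\le\eta,\qquad\mathbb P(\hat c_j\ne0)\le p_j,\qquad\operatorname{Var}\hat c_j\le\eta^2p_j .
$$
Cauchy–Schwarz gives $\sum_{n<j\le m}|c_j|\le(\kappa m^{-\theta})^{1/2}=\kappa\eta$. Therefore $\sum_{j\le m}p_j\le n+\kappa\le2\kappa$, which proves (1).

For (2), write $x=\Lambda z$ with $\|z\|\le1$. The rounding error $\sum_{j\le m}(\hat c_j-c_j)z_j$ is centred with variance at most $\eta^2$. The truncation error is at most $\delta$.

For (3), split $R=R'+R''$ into the columns $j\le m$ and $j>m$. Then $\|R''\|_{\rm op}\le\|R''\|_{\rm HS}\le\delta\sqrt N$. The entries of $R'$ are independent, centred and bounded by $\delta$. The variances in each row sum to at most $2\kappa\eta^2=2n\delta^2$. In particular, $\mathbb E\|R'\|_{\rm HS}\le\delta\sqrt{2nN}$.

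Latała's theorem [9] states that a matrix $X$ with independent centred entries satisfies
$$
\mathbb E\|X\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big]
$$
with an absolute constant. Since $N\ge n$, it yields
$$
\mathbb E\|R'\|_{\rm op}\le C\delta\big(\sqrt n+\sqrt N+(nN)^{1/4}\big)\le C\delta\sqrt N .
$$
Insert these estimates in (3.1) and use (3.3). ∎

### 3.3 The multilevel construction

The following theorem is the first main result. Let $l_*$ be the least integer with $2^{-sl_*}\le\varepsilon/4$, so that $2^{l_*}\asymp\varepsilon^{-1/s}$.

**Theorem 3.3 (Multilevel approximation).** Let $f\in\mathcal B$, and let $\omega_0,\dots,\omega_{l_*}$ be positive numbers with sum one. There is a $\sigma$-network $F$ with $\|f-F\|_K\le\varepsilon$ such that, for all $m\ge1$,
$$
N_m(F)\le C\varepsilon^{-2}\sum_{\substack{0\le l\le l_*\\2^l\ge m}}\omega_l^{-2}2^{-l\theta},\qquad
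\operatorname{cost}_{\rm sp}(F)\le C\varepsilon^{-2}\sum_{l=0}^{l_*}\omega_l^{-2}q(2^l).\tag{3.5}
$$
In particular, equal weights give $N_m(F)\le C\varepsilon^{-2}m^{-\theta}L^2$ for all $m$, and $N_m(F)=0$ for $m>C\varepsilon^{-1/s}$.

*Proof.* *Step 1: normalization.* A constant is a single neuron with direction zero, so we may assume $V_1:=\int\|a\|\,d|\Gamma|>0$. Draw $(a,b)$ from the probability measure $\|a\|\,|\Gamma|/V_1$, and put
$$
u=\frac a{\|a\|},\qquad v=V_1\frac{d\Gamma}{d|\Gamma|}(a,b),\qquad
\tau(t)=\frac{\sigma(\|a\|t-b)-\sigma(-b)}{\|a\|}.
$$
Then $\|v\|\le1$, the function $\tau$ is $1$-Lipschitz with $\tau(0)=0$, and
$$
f=f(0)+\mathbb E\Phi,\qquad\Phi(x)=v\,\tau(\langle u,x\rangle).\tag{3.6}
$$
For any $w\in\mathcal H$, the function $v\,\tau(\langle w,\cdot\rangle)$ is a constant plus one $\sigma$-neuron whose direction is a multiple of $w$.

*Step 2: levels.* Put $\Phi_{-1}=0$, and for $l\ge0$ let
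$$
\Phi_l(x)=v\,\tau(\langle u^{(2^l)},x\rangle),\qquad Z_l=\Phi_l-\Phi_{l-1}.
$$
These are bounded random elements of the separable space $C(K;\mathcal Y)$. Lemma 3.2(2) gives $\|\mathbb E\Phi_{l_*}-\mathbb E\Phi\|_K\le\varepsilon/2$.

Let $\bar Z_l$ be the average of $M_l$ independent copies of $Z_l$, where
$$
M_l=\lceil A\varepsilon^{-2}2^{-l\theta}\omega_l^{-2}\rceil .
$$
For $m=2^l$ and $l\le l_*$, we have $\varepsilon^{-2}m^{-\theta}=n(\delta/\varepsilon)^2\ge cn$. If the constant $A$ is large, then $M_l\ge n$, and taking the ceiling costs at most a factor two.

Apply Gaussian symmetrization and write $Z_l=(\Phi_l-\Phi)-(\Phi_{l-1}-\Phi)$. Conditionally on the sampled pairs $(a,b)$, each of the two terms is covered by Lemma 3.2(3). The one exception, $\Phi_{-1}-\Phi$, is covered by Lemma 3.1 with $w_i=0$ and $n=1$. We obtain
$$
\mathbb E\|\bar Z_l-\mathbb EZ_l\|_K\le C2^{-l\theta/2}M_l^{-1/2}\le CA^{-1/2}\omega_l\,\varepsilon .
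$$

*Step 3: selection.* Let $F=f(0)+\sum_{l=0}^{l_*}\bar Z_l$. For large $A$ we have $\mathbb E\|F-\mathbb EF\|_K\le\varepsilon/6$. Level $l$ contributes at most $2M_l$ neurons of resolution at most $2^l$, and all constants merge into one further neuron. This gives the first bound in (3.5) for every realization.

By Lemma 3.2(1) and (3.4), the second bound holds in expectation. Markov's inequality shows that, with probability at least $1/3$, both $\|F-\mathbb EF\|_K\le\varepsilon/2$ and the sparse cost is at most three times its mean. Any such realization has the required properties. ∎

## 4 Lower bounds for sums of ridge functions

We show that some averages of $M$ ridge functions in about $n$ variables need nearly $M$ terms for uniform accuracy $c\sqrt{n/M}$. The proof replaces arbitrary ridge functions by ridge polynomials with $O(n)$ parameters each and then counts separated functions. In this section, $B_r$ is the closed Euclidean ball of radius $r$ about the origin.

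### 4.1 Separated points in polynomial families

A map $\Psi$ from $\mathbb R^P$ to a real normed space is *polynomial of degree at most $D$* if $\ell\circ\Psi$ is such a polynomial for every bounded linear functional $\ell$. The next proof adapts the familiar halving argument that isolates one of $Q$ Boolean vectors by $\log_2Q$ coordinates.

**Lemma 4.1 (Packing in an arbitrary norm).** Let $\Psi:\mathbb R^P\to X$ be polynomial of degree at most $D\ge1$. Suppose that its image contains a set $Z$ of $Q\ge2$ points of the unit ball with mutual distances at least $\Delta\in(0,1]$. Then, with an absolute constant $C$,
$$
Q\le\big(CD\Delta^{-2}\log^3Q\big)^P .
$$

*Proof.* Put $r_*=\lceil\log_2Q\rceil$, $\lambda=(2Q)^{-r_*-1}$ and $J=\lceil32\Delta^{-2}\log(1/\lambda)\rceil$. For $t_0,t\in[-1,1]$, let $U_{t_0}(t)$ be the probability that the average of $J$ independent signs with mean $t$ is at least $t_0-\Delta/4$. This is a polynomial in $t$ of degree at most $J$, with values in $[0,1]$ on $[-1,1]$. Hoeffding's inequality gives
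$$
U_{t_0}(t_0)\ge\tfrac12,\qquad U_{t_0}(t)\le\lambda\quad\text{for }-1\le t\le t_0-\Delta/2 .
$$

Let $(\mu_z)_{z\in Z}$ be real numbers with $\max_z|\mu_z|=1$. We claim that $\sum_z\mu_zp(z)\ne0$ for some product $p$ of at most $r_*$ factors $U_{t_0}\circ\ell$ with $\|\ell\|=1$.

Starting from $p_0=1$ and $Z_0=Z$, we construct products $p_r$ of $r$ such factors and sets $Z_r\subset Z$ with
$$
|Z_r|\le2^{-r}Q,\qquad p_r\le\lambda\ \text{ on }Z\setminus Z_r,\qquad
W_r:=\max_z|\mu_z|p_r(z)\ge(2Q)^{-r}.
$$
Suppose that stage $r\le r_*$ has been reached. If only one point satisfies $|\mu_z|p_r(z)>W_r/Q$, then its term exceeds the sum of all the others in absolute value, and $p=p_r$ proves the claim.

Otherwise two distinct points $z,z'$ satisfy this inequality. Since $W_r/Q>\lambda$, both belong to $Z_r$, which forces $r<r_*$. Choose $\ell$ of norm one with $\ell(z)-\ell(z')\ge\Delta$, and let $t_1$ be the midpoint of these two values. One of the sets $\{\ell>t_1\}$ and $\{\ell<t_1\}$ contains at most half of $Z_r$. After exchanging $z,z'$ and changing the sign of $\ell$ if necessary, it is the first. Then
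$$
p_{r+1}=p_r\cdot(U_{\ell(z)}\circ\ell),\qquad Z_{r+1}=Z_r\cap\{\ell>t_1\}
$$
satisfy all three conditions. The construction stops by stage $r_*$, and the claim follows.

Choose a preimage under $\Psi$ of each point of $Z$. By the claim, the evaluations at these $Q$ preimages are linearly independent on the polynomials of degree at most $r_*JD$ in $P$ variables. Hence $Q\le(r_*JD+1)^P$. Finally, $r_*J\le C\Delta^{-2}\log^3Q$. ∎

### 4.2 Reduction to ridge polynomials

For integers $D\ge d\ge2$, let $\varphi$ be the probability density on $\mathbb R^d$ proportional to $(1-4|y|^2)_+^{D+1}$. It is of class $C^D$ and is supported in $B_{1/2}$.

Its one-dimensional marginals are proportional to $(1-4t^2)_+^{D'}$ with $D'=D+(d+1)/2$, and are therefore bounded by $C\sqrt{D'}e^{-4D't^2}$. If $Y$ has density $\varphi$ and $|u|=1$, it follows that
$$
\mathbb P(|\langle u,Y\rangle|>t)\le Ce^{-4Dt^2}\qquad(t\ge0),\tag{4.1}
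$$
with an absolute constant.

**Lemma 4.2 (Smoothed ridge sums).** Let $F$ be a scalar ridge sum on $\mathbb R^d$ with $N$ terms and $|F|\le1$ on $B_1$. There is a sum $p$ of $N$ ridge polynomials of degree less than $D$ such that $|F*\varphi-p|\le2^{1-D}$ on $B_{1/20}$.

*Proof.* Convolution with $\varphi$ sends a ridge function to a $C^D$ ridge function with the same direction. The Taylor polynomial $p$ of $F*\varphi$ at zero of order $D-1$ therefore has the required form. On $B_{1/20}$ the remainder is at most
$$
20^{-D}\sup_{|u|=1}\|\partial_u^D\varphi\|_{L^1}/D!\,.
$$
Let $c_\varphi$ be the normalizing constant of $\varphi$, and let $|y|<1/2$. Near $\zeta=0$,
$$
\varphi(y+\zeta u)=c_\varphi\big(1-4|y|^2-8\zeta\langle u,y\rangle-4\zeta^2\big)^{D+1}.
$$
On the complex circle $|\zeta|=1/4$, the bracket has modulus at most
$$
\tfrac54-4|y|^2+2|\langle u,y\rangle|=\max_\pm\big(\tfrac32-4|y\pm u/4|^2\big).
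$$
Cauchy's estimate, integration in $y$, and rescaling give
$$
\frac{\|\partial_u^D\varphi\|_{L^1}}{D!}
\le2\cdot4^Dc_\varphi\int\big(\tfrac32-4|y|^2\big)_+^{D+1}dy
=2\cdot4^D\big(\tfrac32\big)^{D+1+d/2}\le2\cdot9^D .
$$
The remainder is thus at most $2(9/20)^D\le2^{1-D}$. ∎

### 4.3 A family of hard averages

**Proposition 4.3 (Finite-dimensional lower bound).** Let $k\ge4$ and $n$ be integers with $k^2\le n\le M:=2^k$, and put $d=n+2k$. Let $h\in C^2(\mathbb R)$ satisfy $|h|,|h'|,|h''|\le H_0$ and $h(t)=\sin t$ for $|t|\le5k$. There are $M$ vectors $\xi_\beta\in\mathbb R^d$ of length at most $C\sqrt n$ such that every ridge sum that approximates
$$
g(y)=\frac1M\sum_\beta h(\langle\xi_\beta,y\rangle)
$$
within $c\sqrt{n/M}$ on $B_1$ has at least $cM/k$ terms. The constants depend only on $H_0$.

*Proof.* Index the vectors by $\beta\in\{0,1\}^k$. For a sign matrix $\alpha$ with rows $\alpha_\beta\in\{\pm1\}^n$, let $g_\alpha$ be the average formed with
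$$
\xi_\beta=\big(\alpha_\beta,\ 40\pi\sqrt k\,\beta,\ 40\pi\sqrt k\,(\mathbf 1-\beta)\big).
$$
All these vectors have the same squared length $n+1600\pi^2k^2\le Cn$. Take $D=An$, where the integer $A\ge3$ will depend only on $H_0$. Since $\varphi$ is radial,
$$
g_\alpha*\varphi=\frac1M\sum_\beta H(\langle\xi_\beta,\cdot\rangle),\qquad H(t)=\mathbb Eh(t+T),
$$
where $T$ has the common symmetric law of the variables $\langle\xi_\beta,Y\rangle$. Note that $|H''|\le H_0$ for every $A$.

Let $0<\lambda\le1/40$. We evaluate at the points $(w,z/(40\sqrt k),0)\in B_{1/20}$ with $|w|\le\lambda$ and $z\in\{0,1\}^k$. There $g_\alpha*\varphi$ takes the value
$$
\frac1M\sum_\beta H\big(\pi\langle\beta,z\rangle+\langle\alpha_\beta,w\rangle\big).\tag{4.2}
$$

*Step 1: the linear term.* By (4.1), $\mathbb P(|T|>t)\le Ce^{-cAt^2}$. For large $A$ we have $\vartheta:=\mathbb E\cos T\ge1/2$ and, for all integers $0\le j\le k$,
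$$
|H'(\pi j)-(-1)^j\vartheta|\le(H_0+1)\,\mathbb P(|T|>k)\le\frac1{4M}.
$$
Thus the matrix $G_{z\beta}=H'(\pi\langle\beta,z\rangle)$ is within $1/4$, in operator norm, of $\vartheta$ times a Hadamard matrix. Its least singular value is at least $\sqrt M/4$.

The part of (4.2) that is linear in $w$ is
$$
\ell_\alpha(w,z)=\frac1M\sum_\beta G_{z\beta}\langle\alpha_\beta,w\rangle .
$$
Call $\alpha$ and $\alpha'$ *distant* if they differ in at least $Mn/4$ entries. In that case $\|G(\alpha-\alpha')\|_{\rm HS}^2\ge M^2n/16$, so one of the $M$ rows of $G(\alpha-\alpha')$ has length at least $\sqrt{Mn}/4$. Hence
$$
\sup_{w,z}|\ell_\alpha-\ell_{\alpha'}|\ge\frac\lambda4\sqrt{n/M}.\tag{4.3}
$$

*Step 2: the remainder.* Let $\alpha$ be uniformly random, and put
$$
r_{z\beta}(t)=H(\pi\langle\beta,z\rangle+t)-H(\pi\langle\beta,z\rangle)-G_{z\beta}t,
$$
$$
X_\alpha(w,z)=\frac1M\sum_\beta\Big(r_{z\beta}(\langle\alpha_\beta,w\rangle)-\mathbb E\,r_{z\beta}(\langle\alpha_\beta,w\rangle)\Big).
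$$
Then (4.2) is the sum of $\ell_\alpha$, $X_\alpha$, and a function that does not depend on $\alpha$. Since $|r_{z\beta}'(t)|\le H_0|t|$,
$$
|r_{z\beta}(\langle\alpha_\beta,w\rangle)-r_{z\beta}(\langle\alpha_\beta,w'\rangle)|
\le H_0\big(|\langle\alpha_\beta,w\rangle|+|\langle\alpha_\beta,w'\rangle|\big)\,|\langle\alpha_\beta,w-w'\rangle| .
$$
The right side is a product of sub-Gaussian variables, and its subexponential norm is at most $C\lambda|w-w'|$. By Bernstein's inequality, for $t>0$,
$$
|X_\alpha(w,z)-X_\alpha(w',z)|\le C\lambda|w-w'|\big(\sqrt{t/M}+t/M\big)\tag{4.4}
$$
outside an event of probability $2e^{-t}$.

For $j\ge1$, take a $2^{-j}\lambda$-net of $\{|w|\le\lambda\}$ with at most $(3\cdot2^j)^n$ points, and take $\{0\}$ for $j=0$. Join each point of the $j$th net to a nearest point of the preceding net. Apply (4.4) to these links and all $z$, with $t=6jn$. There are at most $M(3\cdot2^j)^n\le12^{jn}$ events at stage $j$, so the total failure probability is less than $1/2$.

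Now sum along chains, using $X_\alpha(0,z)=0$, $n\le M$, and continuity in $w$. At least half of the sign matrices satisfy
$$
\sup_{w,z}|X_\alpha|\le C\lambda^2\sqrt{n/M}\sum_{j\ge1}j2^{-j}\le\frac\lambda{16}\sqrt{n/M},\tag{4.5}
$$
once $\lambda$ is fixed sufficiently small. This choice depends on $H_0$ but not on $A$.

*Step 3: separation.* By Hoeffding's inequality, at most a fraction $e^{-Mn/8}$ of all sign matrices fail to be distant from a given one. A greedy selection among those satisfying (4.5) gives $Q$ pairwise distant matrices, where
$$
\tfrac12e^{Mn/8}\le Q\le2^{Mn}.
$$
By (4.3) and (4.5), any two of them satisfy
$$
\sup_{B_{1/20}}|g_\alpha*\varphi-g_{\alpha'}*\varphi|\ge\Delta:=\frac\lambda8\sqrt{n/M}.\tag{4.6}
$$

*Step 4: counting.* Suppose that each selected $g_\alpha$ is within $\Delta/8$ on $B_1$ of a ridge sum $F_\alpha$ with at most $N$ terms. Then $|F_\alpha|\le H_0+1$ on $B_1$. Because $D\ge Ak$ and $\Delta\ge\lambda2^{-k/2}/8$, we can take $A$ so large that $(H_0+1)2^{1-D}\le\Delta/8$.

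Lemma 4.2 now gives sums $p_\alpha$ of $N$ ridge polynomials that are within $\Delta/4$ of $g_\alpha*\varphi$ on $B_{1/20}$. In $C(B_{1/20})$ they have norm at most $H_0+1$ and mutual distances at least $\Delta/2$. They lie in the image of
$$
\big((a_i),(c_{ij})\big)\longmapsto\sum_{i\le N}\sum_{0\le j<D}c_{ij}\langle a_i,\cdot\rangle^j,
$$
a polynomial map of degree at most $D$ in $N(d+D)\le CNn$ variables. After division by $H_0+1$, Lemma 4.1 yields
$$
\frac{Mn}{16}\le\log Q\le CNn\log(CM^7)\le CNnk .
$$
Hence $N\ge cM/k$. At least one $g_\alpha$ therefore requires this many terms at accuracy $\Delta/8$. ∎

## 5 Resolution and cost on the ellipsoid

We embed the finite-dimensional targets in $K$ so that neurons of low resolution cannot contribute to their approximation. Combining the resulting bound with Theorem 3.3 determines the three cost exponents.

### 5.1 The number of neurons of high resolution

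**Lemma 5.1 (Removing neurons by a difference).** Let $E\subset\mathcal H$ be a subspace with $\dim E<m$, and let $\xi_1,\dots,\xi_M\in\mathbb R^d$ have length at most $\Omega$. Suppose that $h_0$ has a representation (2.1) with $\gamma$ Schwartz and $\iint|a\gamma|\le V_0$. Put
$$
h(t)=h_0(t+1)-h_0(t-1),\qquad W=2V_0\big(d^s\Omega+(d+m)^s\big).
$$
There is a scalar $f\in\mathcal B$ with the following property. If a ridge sum $F$ with $\|f-F\|_K\le\varepsilon$ has $N$ directions outside $E$, then $M^{-1}\sum_\beta h(\langle\xi_\beta,\cdot\rangle)$ is within $2W\varepsilon$ on $B_1$ of a ridge sum with $N$ terms.

*Proof.* Identify $\mathbb R^d$ with $\operatorname{span}(e_1,\dots,e_d)$. Choose a unit vector $e_*\in\operatorname{span}(e_{d+1},\dots,e_{d+m})$ orthogonal to $E$, and define
$$
f(x)=\frac1{WM}\sum_\beta h_0\big(\langle2d^s\xi_\beta+2(d+m)^se_*,\,x\rangle\big).
$$
The choice of $W$ ensures that $f\in\mathcal B$. For $y\in B_1$, both points
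$$
x_\pm(y)=\tfrac12d^{-s}y\pm\tfrac12(d+m)^{-s}e_*
$$
belong to $K$, and
$$
W\big[f(x_+(y))-f(x_-(y))\big]=\frac1M\sum_\beta h(\langle\xi_\beta,y\rangle).
$$
Form the same difference with $F$. A term whose direction lies in $E$ cancels, and every other term becomes one ridge function of $y$. ∎

We can now state the second main result. For $m\ge2$ and $E=\operatorname{span}(e_1,\dots,e_{m-1})$, it is a lower bound for $N_m(F)$. For $m=1$ it bounds the width.

**Theorem 5.2 (Resolution lower bound).** There is $c_0>0$ with the following property. Let $1\le m\le c_0\varepsilon^{-1/s}$, and let $E\subset\mathcal H$ be any subspace of dimension less than $m$. There is a scalar $f\in\mathcal B$ such that every ridge sum $F$ with $\|f-F\|_K\le\varepsilon$ has at least
$$
c\max\big\{\varepsilon^{-2/(2s+1)},\ \varepsilon^{-2}m^{-\theta}L^{-3-4s}\big\}\tag{5.1}
$$
directions outside $E$.

*Proof.* We construct a target for each term of the maximum.

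*The first term.* Let $n=\lfloor c_0\varepsilon^{-2/(2s+1)}\rfloor$. Fix $h_0\in C_c^\infty(\mathbb R)$ with $h_0(t)=t^3$ on $[-2,2]$, and represent it by Lemma 2.3. Apply Lemma 5.1 with $d=M=n$ and $\xi_\beta=\sqrt n\,e_\beta$. Then $W\le C(n^{s+1/2}+m^s)$, so $W\varepsilon\le1/2$ if $c_0\le1$ is small enough.

Since $h(t)=6t^2+2$ on $[-1,1]$, the reduced target equals $6|y|^2+2$ on the cube $[-n^{-1/2},n^{-1/2}]^n\subset B_1$. Suppose that it is approximated within $2W\varepsilon\le1$ by $N\le n/2$ ridge functions. Intersect the cube with the orthogonal complement of their directions, and let $y$ be a vertex of this polytope. At least $n-N$ coordinates of $y$ equal $\pm n^{-1/2}$, so $|y|^2\ge1/2$.

The ridge sum has the same value at $y$ and at $0$, whereas the target values differ by at least $3$. This is a contradiction, and hence $N>n/2$.

*The second term.* With a small constant $0<c_1\le1$, now put
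$$
k_0=\lceil2\log_2(1/\varepsilon)\rceil,\qquad
n=\big\lceil\max\{k_0^2,\ m^{2s/(2s+1)}\}\big\rceil,\qquad
X=c_1\varepsilon^{-2}n^{-2s}k_0^{-2}.
$$
Since $n^{-2s}\ge ck_0^{-4s}m^{-\theta}$, it suffices to force $cX/k_0$ directions outside $E$. If $X<2n$, the first target does so, because $n\le C\varepsilon^{-2/(2s+1)}$.

If $X\ge2n$, choose $M=2^k$ with $X/2<M\le X$. Then $4\le k\le k_0$ and $k^2\le n\le M$. Fix $h_*\in C_c^\infty(\mathbb R)$ whose translates by $2\pi\mathbb Z$ sum to $-\cos t/(2\sin1)$. Let $h_0$ be the sum of those translates whose supports meet $[-5k-1,5k+1]$.

There are $O(k)$ such translates, and translation only shifts the bias in (2.1). We may therefore take $V_0=Ck$. The function $h(t)=h_0(t+1)-h_0(t-1)$ equals $\sin t$ on $[-5k,5k]$. It and its first two derivatives are bounded independently of $k$.

Apply Lemma 5.1 to the vectors supplied by Proposition 4.3. We have $d\le3n$, $\Omega=C\sqrt n$ and $m^s\le n^{s+1/2}$. Consequently,
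$$
2W\varepsilon\le Ck_0n^{s+1/2}\varepsilon=C\sqrt{c_1}\sqrt{n/X}\le C\sqrt{c_1}\sqrt{n/M}.
$$
For small $c_1$, this is at most the accuracy $\Delta/8$ used in Proposition 4.3. Thus at least $cM/k\ge cX/(2k_0)$ directions lie outside $E$. ∎

### 5.2 The three cost exponents

Put $s_*=(1+\sqrt5)/4$. This is the positive root of $4s^2=2s+1$, so $\theta<1$ exactly when $s<s_*$.

**Theorem 5.3 (Optimal cost of the directions).**

1. For every $s>0$,
$$c\,\varepsilon^{-2-1/s}L^{-3-4s}\le\mathcal C_{\rm fix}(\varepsilon)\le C\varepsilon^{-2-1/s}.$$
2. If $s<s_*$, then $\mathcal C_{\rm var}(\varepsilon)\asymp\varepsilon^{-1/s-2/(2s+1)}$.
3. If $s<1/2$, then $\mathcal C_{\rm sp}(\varepsilon)\asymp\varepsilon^{-1/s}$.
4. Both $\mathcal C_{\rm var}(\varepsilon)$ for $s>s_*$ and $\mathcal C_{\rm sp}(\varepsilon)$ for $s>1/2$ lie between $c\,\varepsilon^{-2}L^{-3-4s}$ and $C\varepsilon^{-2}$. At the two thresholds the same holds with the upper bound multiplied by $L^3$ and $L^4$, respectively.

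*Proof.* *Upper bounds.* For positive numbers $b_l$, the choice $\omega_l\propto b_l^{1/3}$ gives
$$
\sum_l\omega_l^{-2}b_l=\Big(\sum_lb_l^{1/3}\Big)^3.
$$
This is at most $CL^3\max_lb_l$. If $(b_l)$ is geometric with a fixed ratio different from one, it is at most $C\max_lb_l$.

Use these weights in (3.5). The choice $b_l=2^{-l\theta}$ gives width $O(\varepsilon^{-2})$ and resolution $O(\varepsilon^{-1/s})$, which bounds the fixed cost. The choice $b_l=q(2^l)$ gives the bounds on the sparse cost. For the variable cost, summation over $m$ gives
$$
\operatorname{cost}_{\rm var}(F)\le C\varepsilon^{-2}\sum_l\omega_l^{-2}2^{l(1-\theta)},
$$
and we take $b_l=2^{l(1-\theta)}$. When $\theta<1$, the resulting exponent is
$$
2+\frac{1-\theta}s=\frac1s+\frac2{2s+1}.
$$

*Lower bounds in (2) and (4).* Each cost is at least the width, so Theorem 5.2 with $m=1$ gives (4). For (2), take $m=\lfloor c_0\varepsilon^{-1/s}\rfloor$ and combine $\operatorname{cost}_{\rm var}\ge mN_m$ with the first term in (5.1).

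*Lower bound in (3).* Apply Lemma 2.3 to a profile equal to $t$ on $[-1,1]$. It shows that there is $c_2>0$ such that, for every unit vector $u$, the function $c_2\langle u,\cdot\rangle$ agrees on $K$ with a member of $\mathcal B$. Choose an integer $J\asymp\varepsilon^{-1/s}$ with $c_2J^{-s}>4\varepsilon$, and take $u=J^{-1/2}\sum_{j\le J}e_j$.

A ridge sum of sparse cost at most $J/2$ leaves a set $U\subset\{1,\dots,J\}$ of at least $J/2$ coordinates unused. It has the same value at $0$ and at $J^{-s-1/2}\sum_{j\in U}e_j\in K$. The target values at these points differ by at least $c_2J^{-s}/2>2\varepsilon$, so the error exceeds $\varepsilon$.

*Lower bound in (1).* Let $f_1$ be the target of Theorem 5.2 for $m=1$ and accuracy $2\varepsilon$. Let $f_2\in\mathcal B$ equal $c_2x_J$ on $K$. Both functions $(f_1\pm f_2)/2$ belong to $\mathcal B$. For at least one sign, the values at $0$ and $J^{-s}e_J$ differ by more than $2\varepsilon$.

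Every $\varepsilon$-approximation $F$ of that function has a direction of resolution at least $J$. Moreover, $2F\mp c_2x_J$ has only one more term than $F$ and approximates $f_1$ within $2\varepsilon$. The width of $F$ is therefore at least $c\,\varepsilon^{-2}L^{-3-4s}$. Multiplying the two bounds proves (1). ∎

### 5.3 Bits and mean-square error

The rounded directions lie on explicit grids. For ReLU this turns the sparse bound into a statement about arbitrary finite encodings.

**Corollary 5.4 (Metric entropy).** Let $\sigma$ be ReLU and $\mathcal Y=\mathbb R$. Up to powers of $L$, the metric entropy of $\{f\in\mathcal B:f(0)=0\}$ in $C(K)$ at radius $\varepsilon$ is $\varepsilon^{-\max\{2,1/s\}}$.

*Proof.* In (3.6) we have $v=\pm V_1$ and $\tau(t)=(t-b')_+-(-b')_+$ with $b'=b/\|a\|$. Clipping $b'$ to $[-1,1]$ does not change $f$ on $K$. Rounding $b'$ and $V_1$ towards zero to multiples of $\varepsilon$ changes $f$ by at most $2\varepsilon$.

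Now run the construction of Theorem 3.3. Each term is specified by its level, sign and bias, and by the positions and grid values of its nonzero coordinates. Each of these items takes $O(L)$ bits. The sparse upper bound of Theorem 5.3 thus gives the upper bound, after replacing $\varepsilon$ by $\varepsilon/3$.

For the lower bound, the class contains the functions $\langle a,\cdot\rangle/2$ with $\|a\|\le1$. Since $\|\langle a,\cdot\rangle\|_K=\|\Lambda a\|$, they form an isometric copy of $K/2$, whose entropy is of order $\varepsilon^{-1/s}$.

Finally, take $m=1$ in the second construction of Theorem 5.2; the case $X\ge2n$ applies for small $\varepsilon$. Carry out the construction for all $Q$ matrices selected in Proposition 4.3. By (4.6) and the difference formula in Lemma 5.1, the resulting targets have mutual distances at least $\Delta/(2W)\ge8\varepsilon$. This remains true after subtracting their values at zero, because constants cancel in the difference. Since $\log Q\ge cM\ge c\,\varepsilon^{-2}L^{-2-4s}$, the lower bound follows. ∎

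**Remark 5.5 (The role of the uniform norm).** Suppose that the error is measured in $L^2(\zeta;\mathcal Y)$ for a probability measure $\zeta$ on $K$, and use truncation without rounding in Theorem 3.3. Then $\|Z_l\|_K\le C2^{-ls}$. The variance identity in a Hilbert space bounds the sampling error at level $l$ by $C2^{-ls}M_l^{-1/2}$. The same proof applies with $2s$ in place of $\theta$, and the variable cost has exponent at most $\max\{2,1/s\}$. For $s<s_*$, uniform approximation is therefore more expensive than mean-square approximation by a power of $1/\varepsilon$.

## 6 Discussion

We compare the results with the approximation theory of [14] and list the remaining gaps.

**Main results.** On a Sobolev ellipsoid, the required number of neurons decreases with the resolution as $m^{-4s^2/(2s+1)}$. Because this exponent is smaller than $2s$, giving each neuron its own resolution recovers the width exponent only for $s\ge(1+\sqrt5)/4$. Sparse directions recover it for $s\ge1/2$. Many neurons must still reach high coordinates in that case, but each of them reads only a small fraction of those coordinates.

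**Position among related results.** The uniform rate of [14, Theorem 6.5] is optimal up to logarithms on each fixed ellipsoid $K$, even against arbitrary ridge functions. The cost obtained from [14, Corollary C.2] is likewise optimal for a common truncation. It can be improved by a power of $1/\varepsilon$ once the directions are represented individually, and Theorem 5.3 gives the exact power in both models.

**Open problems.** The logarithmic factors are undetermined for the fixed cost and in the ranges where the exponent is $2$. For smooth activations, separate bounds on the variation and on the second parameter moment define a smaller class than $\mathcal B$, and its resolution requirements may be milder. It also remains to find the quantity that replaces $m^{-\theta}$ on a general compact set.
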